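# How Many Partitions Does Covariance-Insured Screening Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-insured screening divides the predictors into small blocks and judges each predictor by its semi-partial correlation within its block. When the dependence extends across a chromosome or an image, every such partition cuts through it, and a signal near a cut can be cancelled. We ask how many partitions must be combined to rule this out. For almost every Gaussian Markov field of range at least two on a $d$-dimensional lattice, the answer is exactly $d+1$. Recovering the active set by a vote takes exactly $2d+1$. With $k\le d$ partitions of width $L$, the smallest attainable fraction of unprotected predictors has order $L^{-k}$. In dimensions one to three, the necessity of $d+1$ partitions also holds under explicit conditions and with bounded coefficients. On classes of graphs of bounded degree, the required number is the asymptotic dimension plus one.

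## 1 Introduction

Genomic and imaging studies record far more predictors than subjects, and neighbouring predictors are strongly correlated. Marginal screening (Fan and Lv, 2008) can then discard an important variable because its neighbours cancel its correlation with the response. This has motivated procedures that adjust each variable for some of the others, including the PC-simple algorithm (Bühlmann et al., 2010), tilting (Cho and Fryzlewicz, 2012) and graphlet screening (Jin et al., 2014).

Covariance-insured screening (CIS; He et al., 2018) makes the adjustment cheaply, with one regression for each block of a partition. Its theory requires that thresholding the sample covariance matrix leave only small blocks. This fails for an autoregressive sequence, and in their Model C the authors cut the sequence into ten blocks instead. Kang et al. (2017) proposed pooling several partitions when no single one is convincing.

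This raises a question that does not appear to have been studied. *How many partitions into small blocks are needed before no active variable can be invisible in all of them?*

We show that the answer is governed by the dimension of the space on which the predictors live. Sufficiency follows from a classical construction with shifted grids. The main contribution is necessity, which holds for blocks of arbitrary shape, chosen with full knowledge of the covariance matrix.

Section 2 fixes notation and reviews the closest work. Section 3 describes the combined procedure, and Section 4 states the results. Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Related Works

### 2.1 Notation and Model

The predictors are indexed by a set $V$ of size $p$. We observe $n$ independent copies of
$$Y=X^T\beta+\epsilon,\qquad X\sim N(0,\Sigma),\qquad \epsilon\sim N(0,\sigma^2),$$
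where $\epsilon$ is independent of $X$, $\sigma>0$, and $\Sigma$ is positive definite. Write $\Omega=\Sigma^{-1}$ and $\mathcal M_0=\{j:\beta_j\ne0\}$.

Unless another graph is specified, $V=\{1,\dots,m\}^d$ and distances are taken in the maximum norm. The ball of radius $r$ about $j$ is $N_r(j)$.

### 2.2 Semi-partial Correlation and CIS

**Definition 1.** *For $j\in B\subset V$, let $Z_{B,j}=X_j-E(X_j\mid X_{B\setminus\{j\}})$ and $v_B(j)=\mathrm{Var}(Z_{B,j})$. The block semi-partial correlation is $\rho_B(j)=\mathrm{Corr}(Y,Z_{B,j})$.*

If $b_B(j)$ is the coefficient of $X_j$ in the population regression of $Y$ on $X_B$, then
$$\rho_B(j)=b_B(j)\{v_B(j)/\mathrm{Var}(Y)\}^{1/2}.$$
In particular, $\rho(j):=\rho_V(j)$ vanishes exactly when $\beta_j$ does. CIS thresholds the sample version
$$\hat\rho_B(j)=\frac{\mathbf x_j^T(I-\Pi)\mathbf y}{\|(I-\Pi)\mathbf x_j\|\,\|\mathbf y\|},$$
where $\Pi$ projects onto the columns of the design indexed by $B\setminus\{j\}$.

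For partitions $\mathcal P_1,\dots,\mathcal P_k$ of $V$, let $B_i(j)$ be the block of $\mathcal P_i$ containing $j$. The corresponding quantities are written $b_i(j)$, $\rho_i(j)$ and $\hat\rho_i(j)$.

### 2.3 Combining Partitions

Kang et al. (2017) give sufficient conditions for sure screening with pooled block-wise statistics. Wang et al. (2015) characterize the strong screening consistency of a single linear screener by restricted diagonal dominance. Neither determines how many partitions are needed.

There is also a geometric counterpart. Exactly $d+1$ bounded partitions of $\mathbb R^d$ are needed if every ball of a given radius must lie inside a block. The lower bound follows from Lebesgue's covering theorem; see Chen et al. (2026, Lemma 18).

That fact does not settle the screening question, because a variable can be protected even though every one of its blocks cuts its neighbourhood. For an AR(1) sequence, the local inverse formula for decomposable models (Lauritzen, 1996) gives
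$$\beta_j=b_{\{j-1,j\}}(j)+b_{\{j,j+1\}}(j)-b_{\{j\}}(j).\tag{1}$$
The three coefficients on the right cannot all vanish when $\beta_j\ne0$. A lower bound must therefore exclude every identity of this kind.

## 3 Proposed Method

### 3.1 Preamble

**Definition 2.** *A vector $\beta$ **hides** $j$ if $\beta_j=1$ and $\rho_1(j)=\dots=\rho_k(j)=0$. A variable is **uninsured** if some $\beta$ hides it, and **insured** otherwise. The vote with quota $t\in\{1,\dots,k\}$ is **exact** if, for all $\beta$ and $j$, we have $\beta_j\neq0$ precisely when at least $t$ of the $\rho_i(j)$ are nonzero.*

For $j\in B$ and $H=V\setminus B$, let $g_{B,j}\in\mathbb R^V$ equal zero on $B$ and $-\Omega_{HH}^{-1}\Omega_{Hj}$ on $H$. Since $E(X_H\mid X_B)=-\Omega_{HH}^{-1}\Omega_{HB}X_B$, we have
$$b_B(j)=\beta_j+g_{B,j}^T\beta.\tag{2}$$

**Lemma 1.** *Variable $j$ is uninsured if and only if the affine hull of $g_{B_1(j),j},\dots,g_{B_k(j),j}$ does not contain the origin. If $\beta$ hides $j$, then so does a vector with at most $k+1$ nonzero entries and no larger $\ell_1$ norm.*

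The next lemma is the key step. It shows that, for typical covariance matrices, an identity like (1) requires some block to contain almost all of any given clique through $j$.

**Lemma 2.** *Let $G$ be any graph on $V$, and let $K$ be a clique containing $j$. Suppose that the sets $B_1,\dots,B_k$ contain $j$ and that*
$$|K\setminus B_i|>\binom k2\qquad(i=1,\dots,k).$$
*Then, for Lebesgue almost every positive definite $\Omega$ supported on the diagonal and the edges of $G$, the affine hull of $g_{B_1,j},\dots,g_{B_k,j}$ does not contain the origin.*

### 3.2 Partitions of Bounded Width

Link two sites of a block when their distance is at most two, and call the resulting connected components *pieces*. A partition has *width at most $L$* if any two sites of a piece are at distance less than $L$.

Cubes of side $L$ qualify. Blocks with at most $q$ elements have width at most $2q-1$, whatever their shape.

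For integers $r\ge1$ and $L\ge2rk$, define the *shifted grids* $\mathcal P_1,\dots,\mathcal P_k$ as follows. The partition $\mathcal P_i$ cuts every axis between $y$ and $y+1$ whenever $y\equiv2ri\pmod L$. This device goes back to Kolmogorov (1957) and Ostrand (1965).

### 3.3 Screening with Several Partitions

**Step 1:** Form $k$ shifted grids.

**Step 2:** Compute $\hat\rho_i(j)$ for every $i$ and $j$.

**Step 3:** For a threshold $\nu$ and a quota $t$, report
$$\widehat{\mathcal M}_t=\{j:\ |\hat\rho_i(j)|>\nu\text{ for at least }t\text{ values of }i\}.$$

## 4 Theoretical Properties

### 4.1 Conditions and Assumptions

Each result uses only the conditions it names.

* **(C1)** The field is Markov of range $r$: $\Omega_{jl}=0$ whenever $j$ and $l$ are at distance greater than $r$.
* **(C2)** The predictors have unit variance, and for some $\eta\in(0,1]$ we have $|\Omega_{jl}|\ge\eta\sum_a|\Omega_{al}|$ whenever $j$ and $l$ are at distance one.
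* **(C3)** $\Omega_{jl}\le0$ for all $j\ne l$.

Under (C1), "almost every" refers to Lebesgue measure on the free entries of $\Omega$. Condition (C2) says that adjacent sites, diagonal neighbours included, interact appreciably. Condition (C3) says that all partial correlations are nonnegative, as in the usual conditional autoregressive models.

### 4.2 Main Theorems

Let $U_k(L)$ be the smallest fraction of uninsured variables over all choices of $k$ partitions of width at most $L$. The choice may depend on $\Sigma$.

**Theorem 1 (number of partitions).** *Let $r\ge2$. For almost every $\Omega$ satisfying (C1), the following statements hold whenever $2rk\le L<m$.*

*(i) $U_k(L)=0$ for $k\ge d+1$, whereas*
$$(L+1)^{-k}\le U_k(L)\le(4dr/L)^k\qquad\text{for }k\le d.$$

*(ii) Some $k$ partitions of width at most $L$ admit an exact vote if and only if $k\ge2d+1$.*

*The lower bound in (i) and the necessity in (ii) hold for every $1\le L<m$. The remaining assertions hold for every $\Omega$ satisfying (C1), also when $r=1$.*

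Thus larger blocks cannot replace a missing partition, even if they stretch almost across the lattice. For up to three partitions, the exceptional null set can be removed and the coefficients can be bounded. No Markov assumption is needed for this.

**Theorem 2 (hiding with bounded coefficients).** *Let $k\le\min(d,3)$ and $1\le L<m$. Assume (C2), and also (C3) if $k=3$. For any $k$ partitions of width at most $L$, at least $p/(2L+2)^k$ variables can each be hidden by a vector $\beta$ with*
$$\|\beta\|_0\le k+1,\qquad\|\beta\|_\infty\le2\eta^{-3}.$$

The bounds on $\beta$ do not depend on $p$ or on the blocks. The hidden variable is also not weak. Its full semi-partial correlation satisfies $\rho(j)^2\ge\lambda_{\min}(\Sigma)/(\sigma^2+49\eta^{-6})$, because $\|\beta\|_1\le7\eta^{-3}$.

By (5) in the Appendix, a hidden variable has $\hat\rho_i(j)=O_P(n^{-1/2})$ for every $i$. If $\sqrt n\,\nu\to\infty$, all $k$ screens therefore discard it with probability tending to one.

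The positive result has a finite-sample form for an arbitrary covariance matrix. Put
$$\varepsilon_r^2=2\max_j\{1-v_V(j)/v_{N_r(j)}(j)\},$$
which is zero under (C1). Let $\kappa$ be the condition number of $\Sigma$.

**Theorem 3 (screening consistency).** *Use $k\ge d+1$ shifted grids, and let $q=L^d$. For $\alpha\in(0,1)$, put $\lambda=\{2\log(6kp/\alpha)\}^{1/2}$ and*
$$\Delta=\varepsilon_r+8\lambda/\sqrt n+2q/n.$$
*Suppose that $n\ge\max\{q,4(\lambda+1)^2\}$, $\nu\ge2\Delta$ and $\min_{j\in\mathcal M_0}|\rho(j)|>3\nu/2$. Then, with probability at least $1-\alpha$,*
$$\mathcal M_0\subset\widehat{\mathcal M}_1\quad\text{and}\quad|\widehat{\mathcal M}_1|\le4k\kappa^2/\nu^2.$$
*If $k\ge2d+1$, then on the same event $\widehat{\mathcal M}_{d+1}=\mathcal M_0$.*

The lattice is not essential. A class of graphs has *asymptotic dimension* at most $k-1$ (Gromov, 1993) if for every $w$ there is a $D$ with the following property. Each graph in the class has a $k$-colouring in which the ends of any monochromatic chain with steps of length at most $w$ are within distance $D$.

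**Theorem 4 (general graphs).** *Let $\mathcal G$ be a class of finite connected graphs of uniformly bounded degree, and read (C1) in the graph distance. The following statements are equivalent.*

*(a) $\mathcal G$ has asymptotic dimension at most $k-1$.*

*(b) For every $r$ there is a $q$ such that, for each $G\in\mathcal G$ and every $\Omega$ satisfying (C1), some $k$ partitions with blocks of size at most $q$ insure all variables.*

*(c) Statement (b) holds with "every $\Omega$" replaced by "every $\Omega$ in some set of positive measure".*

Trees have asymptotic dimension at most one, and every proper minor-closed class has asymptotic dimension at most two (Bonamy et al., 2024). With bounded degrees, two partitions therefore suffice on trees, and three suffice on meshes of a fixed surface.

### 4.3 Selection of Tuning Parameters

Under (C1), one can take $k=2d+1$, $L=2rk$ and $\nu=2\Delta$. The block size $q$ is then independent of $p$. With $\rho_{\min}=\min_{j\in\mathcal M_0}|\rho(j)|$, a sample size of order
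$$\rho_{\min}^{-2}\log(kp/\alpha)+q/\rho_{\min}$$
suffices for exact recovery. No separate sparsity or eigenvalue condition is required.

## 5 Examples

**A sequence.** Model C of He et al. (2018) has $\Sigma_{jl}=\phi^{|j-l|}$ with $0<\phi<1$. Suppose that an interval block ends at $j$ and that only $\beta_j$ and $\beta_{j+1}$ are nonzero. Then $b_B(j)=\beta_j+\phi\beta_{j+1}$, so at $\phi=0.9$ the coefficients $(1,-10/9)$ hide $j$.

By Theorem 2, no better placement of the cuts removes the problem. Two shifted partitions into runs of four insure every variable. Three partitions into runs of six give an exact majority vote.

**An image.** The covariance $\Sigma_{jl}=\phi^{|j_1-l_1|+|j_2-l_2|}$ satisfies (C1) with $r=1$, and (C2) with $\eta=\phi^2/(1+\phi)^4$. Any two partitions of width less than $m$ leave a variable uninsured. Three partitions into $6\times6$ squares leave none.

## 6 Discussion

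The number of partitions needed by block-wise screening is a geometric property of the design. The lower bounds apply equally to block regression coefficients and block partial correlations, since these vanish together with $\rho_i(j)$. They concern one-pass screening of each variable by its own block statistics. They do not cover iteration on residuals, or methods such as tilting that give each variable its own conditioning set.

Two points remain open when $d\ge4$. Theorem 1 gives no bound on the coefficients used for hiding, and its lower bounds do not cover range one.

## Appendix

### Proof of Lemma 1

Write $g_i=g_{B_i(j),j}$, and note that $g_i(j)=0$. By (2), variable $j$ is uninsured exactly when the system $g_i^Tu=-1$ $(i\le k)$ has a solution $u\in\mathbb R^{V\setminus\{j\}}$. This happens exactly when $\sum c_ig_i=0$ implies $\sum c_i=0$, which is the first claim.

Among the solutions of least $\ell_1$ norm, choose one with smallest support. If its support exceeds $k$, the homogeneous system has a nonzero solution within that support. Along this direction the norm is locally affine, and hence constant by minimality. Moving until a coordinate vanishes reduces the support, a contradiction. ∎

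### Proof of Lemma 2

We use three facts about semialgebraic sets and maps (van den Dries, 1998, Chapter 4):

* Maps do not increase dimension.
* If all fibres have dimension at most $e$, the dimension of the domain exceeds that of the image by at most $e$.
* A subset of $\mathbb R^N$ of dimension less than $N$ is null.

The exceptional set of matrices is semialgebraic. By Fubini's theorem, we may fix all entries outside $K\times K$ and vary only the symmetric matrix $W=\Omega_{KK}$. Let $N$ be the dimension of the space of symmetric matrices indexed by $K$.

**Step 1: Reduction to the clique.** Put $F_i=K\setminus B_i$ and $O_i=V\setminus(K\cup B_i)$. The vector $h_i=e_j+g_{B_i,j}$ is supported on $\{j\}\cup F_i\cup O_i$, and $\Omega h_i$ vanishes on $F_i\cup O_i$.

Write the restriction of $h_i$ to $K$ as $z_i=e_j+x_i$, where $x_i$ is supported on $F_i$. Eliminating the coordinates in $O_i$ gives
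$$(Wz_i)_{F_i}=D_iz_i,\qquad D_i=\Omega_{F_iO_i}\Omega_{O_iO_i}^{-1}\Omega_{O_iK},\tag{3}$$
with $D_i=0$ if $O_i$ is empty. The matrices $D_i$ do not depend on $W$.

If $W$ is exceptional, the origin lies in the affine hull of the $x_i$. Choose a minimal index set $I$ with this property. Then the $x_i$, $i\in I$, are affinely independent, and
$$\sum_{i\in I}c_ix_i=0,\qquad\sum_{i\in I}c_i=1,\qquad c_i\ne0\ \ (i\in I).\tag{4}$$
Since $z_i(j)=1$, the vectors $z_i$, $i\in I$, are linearly independent.

It suffices to treat each $I$ separately. Put
$$s=|I|,\qquad f=\sum_{i\in I}|F_i|,\qquad u=\Big|\bigcup_{i\in I}F_i\Big|.$$

**Step 2: The possible vectors.** Let $\mathcal Z\subset\prod_{i\in I}\mathbb R^{F_i}$ consist of the affinely independent tuples that satisfy (4) for some $c$. For fixed $c$, the first equation in (4) imposes $u$ nontrivial linear constraints, which involve disjoint sets of unknowns. The vector $c$ has $s-1$ free parameters. Hence
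$$\dim\mathcal Z\le f-u+s-1.$$

**Step 3: The matrices producing a given tuple.** Fix a tuple in $\mathcal Z$. Consider the linear map
$$T:W\mapsto\big((Wz_i)_{F_i}\big)_{i\in I}\in\mathbb R^f$$
on symmetric matrices. We bound the codimension of its range.

Let $(y_i)_{i\in I}$, with $y_i$ supported on $F_i$, be orthogonal to the range. Let $\mathsf Y$ and $\mathsf Z$ be the $|K|\times s$ matrices with columns $y_i$ and $z_i$. Orthogonality means
$$\mathsf Y\mathsf Z^T+\mathsf Z\mathsf Y^T=0.$$
The matrix $\mathsf Z$ has full column rank. Multiplying on the right by $\mathsf Z(\mathsf Z^T\mathsf Z)^{-1}$ shows that $\mathsf Y=\mathsf ZA$ for some $s\times s$ matrix $A$. Substitution then gives $A+A^T=0$.

Row $j$ of $\mathsf Y$ is zero and row $j$ of $\mathsf Z$ consists of ones, so $\mathbf 1^TA=0$. Skew-symmetric matrices with this property form a space of dimension $\binom{s-1}2$. Thus $\operatorname{rank}T\ge f-\binom{s-1}2$. The matrices $W$ that solve (3) for all $i\in I$ therefore form a set of dimension at most $N-f+\binom{s-1}2$.

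**Step 4: Conclusion.** The pairs consisting of a tuple in $\mathcal Z$ and such a solution $W$ form a semialgebraic set of dimension at most
$$(f-u+s-1)+N-f+\binom{s-1}2=N-u+\binom s2.$$
This is less than $N$, because $u>\binom k2$. The projection of this set to the $W$ coordinate is null and contains every exceptional matrix associated with $I$. ∎

### Proof of Theorem 1

For $k\le d$, a *$k$-box* is a subset of $V$ in which each of the first $k$ coordinates runs over $L+1$ consecutive values and the other coordinates are fixed.

**Lemma 3.** *Let $Q$ be a $k$-box, and let $\mathcal P_1,\dots,\mathcal P_k$ have width at most $L$. There is a labelling $\psi=(\psi_1,\dots,\psi_k):Q\to\{0,1\}^k$ with the following properties.*

*(a) Sites within distance two that have different labels $\psi_i$ lie in different blocks of $\mathcal P_i$.*

*(b) On some $K\subset Q$ of diameter at most two, every $\psi_i$ takes each value at least $2^{k-1}$ times.*

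*(c) Some $k+1$ sites, pairwise at distance one, have affinely independent label vectors.*

**Proof.** We use the Poincaré–Miranda theorem (Kulpa, 1997). It states that a continuous map from a $k$-dimensional box to $\mathbb R^k$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one.

Identify $Q$ with $\{0,\dots,L\}^k$. Set $\psi_i(x)=0$ if the piece of $\mathcal P_i$ containing $x$ meets the face $x_i=0$ of $Q$, and set $\psi_i(x)=1$ otherwise. This gives (a). The label $\psi_i$ is zero on the face $x_i=0$. By the width bound, it is one on the face $x_i=L$.

For (b), extend $\psi$ to be constant on each cell $x+[0,1)^k$. For $y\in[0,L-1]^k$, let $f_i(y)$ be the integral of $\psi_i$ over the window $y+[0,2)^k$. This function is continuous. It is at most $2^{k-1}$ when $y_i=0$, and at least $2^{k-1}$ when $y_i=L-1$. Hence some $y$ has $f_i(y)=2^{k-1}$ for all $i$; this is immediate if $L=1$.

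Let $K$ consist of the sites whose cells meet that window. Its diameter is at most two. Each value of $\psi_i$ occupies volume $2^{k-1}$ in the window, and hence at least that many cells.

For (c), we follow the argument behind the cubical Sperner lemma (Kuhn, 1960). Triangulate $[0,L]^k$ with lattice vertices so that each simplex lies in a unit cube, and extend $\psi$ affinely on each simplex. By the Poincaré–Miranda theorem, the image contains $[0,1]^k$. Some simplex therefore has an image of positive volume, and its vertices are the required sites. ∎

**Step 1: Sufficiency.** Use the shifted grids. Say that coordinate $a$ of $j$ *spoils* $\mathcal P_i$ if a cut position $y$ of $\mathcal P_i$ lies in $[j_a-r,\,j_a+r-1]$. Cut positions of different partitions are at least $2r$ apart, so each coordinate spoils at most one partition.

If $\mathcal P_i$ is not spoiled, then $N_r(j)\subset B_i(j)$. Under (C1), this gives $g_{B_i(j),j}=0$ and $b_i(j)=\beta_j$. For each $j$, it happens for at least $k-d$ indices $i$. Thus all variables are insured when $k\ge d+1$, and the quota $d+1$ is exact when $k\ge2d+1$.

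Now let $k\le d$. Each partition has at most $2m/L$ cuts per axis, so at most $4rm/L$ values of a coordinate spoil it. An uninsured site must spoil all $k$ partitions, using $k$ distinct coordinates. There are at most $d^k(4r/L)^kp$ such sites.

**Step 2: The lower bound in (i).** Discard the null sets of Lemma 2 for all the finitely many choices of $k\le d$, $K$, $j$ and $B_1,\dots,B_k$. Also discard the matrices in which a free entry vanishes. Fix any remaining $\Omega$ and any $k\le d$ partitions of width at most $L$.

In each $k$-box, take the set $K$ of Lemma 3(b). It is a clique because $r\ge2$. For every $j\in K$ and every $i$, Lemma 3(a) gives
$$|K\setminus B_i(j)|\ge2^{k-1}\ge1+(k-1)+\binom{k-1}2>\binom k2.$$
By Lemmas 1 and 2, every site of $K$ is uninsured. Moreover $|K|\ge2^k$.

The lattice contains $\lfloor m/(L+1)\rfloor^km^{d-k}\ge p/(2L+2)^k$ disjoint $k$-boxes. It therefore has at least $p/(L+1)^k$ uninsured variables.

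**Step 3: Necessity in (ii).** Suppose that the quota $t$ is exact. Step 2 forces $k>d$. Applied to the first $d$ partitions, it also gives an active variable with at most $k-d$ votes. Hence $t\le k-d$.

For the same site $j$, each of the first $d$ blocks omits some $l\in K$, and $\Omega_{lj}\ne0$. The $d$ vectors $g_{B_i(j),j}$ are therefore nonzero. Choose $\beta$ with $\beta_j=0$ that is orthogonal to none of them. By (2), the inactive variable $j$ receives at least $d$ votes. Hence $t\ge d+1$, and so $k\ge2d+1$. ∎

### Proof of Theorem 2

It suffices to find one suitable variable in each $k$-box. Let $v_0,\dots,v_k$ be the sites given by Lemma 3(c).

**Step 1: Two of these sites are separated by every partition.** Call them $j$ and $l$, and put $\beta=\Omega e_l/\Omega_{jl}$. Then $\beta_j=1$, and $\|\beta\|_1\le1/\eta$ by (C2).

Since $\Sigma\beta$ is a multiple of $e_l$, the response is uncorrelated with every predictor other than $X_l$. None of the blocks $B_i(j)$ contains $l$, so $\beta$ hides $j$. Lemma 1 supplies the required sparse vector.

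This case occurs whenever two label vectors are antipodal. For $k\le2$, any $k+1$ distinct vertices of $\{0,1\}^k$ include an antipodal pair. We may therefore assume that $k=3$ and that every pair among $v_0,\dots,v_3$ shares a block in some partition.

**Step 2: Bounds on $g_{B,j}$.** A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Berman and Plemmons, 1994, Chapter 6). Under (C3), both $\Sigma$ and $\Gamma=-\Omega_{HH}^{-1}\Omega_{HB}$ are therefore entrywise nonnegative.

If $l\in H$ is at distance one from $j\in B$, then
$$g_{B,j}(l)=\Gamma_{lj}\ge(\Omega_{HH}^{-1})_{ll}|\Omega_{lj}|\ge|\Omega_{lj}|/\Omega_{ll}\ge\eta.$$
The identity $\Sigma_{HB}=\Gamma\Sigma_{BB}$ also gives $\Gamma_{lj}\le\Sigma_{lj}\le1$.

Take $j=v_0$, with the numbering to be chosen below, and put $A_{ia}=g_{B_i(j),j}(v_a)$ for $1\le i,a\le3$. This entry is zero if $v_a\in B_i(j)$, and lies in $[\eta,1]$ otherwise. If $Au=-\mathbf 1$, then $e_j+\sum_au_ae_{v_a}$ hides $j$.

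**Step 3: Solving the system.** The four labels contain one vertex from each antipodal pair of the cube. The sixteen such sets are six faces, two regular tetrahedra, and eight corners, each consisting of a vertex and its three neighbours. Affine independence excludes the faces.

*Tetrahedron.* Number the sites so that $v_a$ agrees with $v_0$ only in label $a$. These two sites must share a block, and can do so only in $\mathcal P_a$. Thus $A$ has zero diagonal and off-diagonal entries in $[\eta,1]$. Consequently
$$\det A=A_{12}A_{23}A_{31}+A_{13}A_{21}A_{32}\ge2\eta^3.$$
Every cofactor has absolute value at most one, so $\|u\|_\infty\le3/(2\eta^3)$.

*Corner.* Let $v_0$ be the apex, and let $v_a$ differ from it only in label $a$. Then $A_{aa}\ge\eta$. For $\{a,b,c\}=\{1,2,3\}$, the sites $v_a$ and $v_b$ differ in labels $a$ and $b$, so they share a block of $\mathcal P_c$. The two off-diagonal entries of row $c$ are therefore both zero or both nonzero.

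Each column of $A$ contains a zero, because $v_0$ and $v_a$ share some block. Hence at least two rows vanish off the diagonal, say the first two. Then
$$u_1=-\frac1{A_{11}},\qquad u_2=-\frac1{A_{22}},\qquad u_3=\frac1{A_{33}}\Big(\frac{A_{31}}{A_{11}}+\frac{A_{32}}{A_{22}}-1\Big),$$
and $\|u\|_\infty\le2\eta^{-2}$. ∎

### Proof of Theorem 3

**Step 1: Sampling error.** Fix $j\in B$ with $|B|\le n$. Decompose $Y$ into its regression on $X_{B\setminus\{j\}}$, the term $b_B(j)Z_{B,j}$, and a residual independent of $X_B$. Since $Z_{B,j}$ is independent of $X_{B\setminus\{j\}}$, substitution gives
$$\hat\rho_B(j)=\frac{\rho_B(j)R_1+\gamma\xi}{R_2},\tag{5}$$
where $R_1\sim\chi_{n-|B|+1}$, $R_2\sim\chi_n$, $\xi\sim N(0,1)$ and $0\le\gamma\le1$. We do not need these variables to be independent.

Gaussian concentration gives $P(|\chi_f-\sqrt f|>\lambda+1)\le2e^{-\lambda^2/2}$ and $P(|\xi|>\lambda)\le2e^{-\lambda^2/2}$. Apply these bounds to all $kp$ statistics, and note that $\lambda\ge2$. With probability at least $1-\alpha$, every $i$ and $j$ satisfy
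$$|\hat\rho_i(j)-\rho_i(j)|\le\frac{3\lambda+2+q/\sqrt n}{\sqrt n/2}\le\frac{8\lambda}{\sqrt n}+\frac{2q}n.$$

**Step 2: Approximation error.** We have $\mathrm{Corr}(Z_{B,j},Z_{V,j})=\{v_V(j)/v_B(j)\}^{1/2}$. If $N_r(j)\subset B$, then $v_B(j)\le v_{N_r(j)}(j)$, and the Cauchy–Schwarz inequality gives
$$|\rho_B(j)-\rho(j)|^2\le2-2\{v_V(j)/v_B(j)\}^{1/2}\le\varepsilon_r^2.$$

**Step 3: Selection.** For every $j$, at least $k-d$ of its blocks contain $N_r(j)$. The corresponding statistics are within $\Delta\le\nu/2$ of $\rho(j)$. An active variable thus receives at least $k-d$ votes, and an inactive variable receives at most $d$. This proves both assertions about $\mathcal M_0$.

For the size bound, let $\Sigma^{(i)}$ be the block-diagonal part of $\Sigma$ for $\mathcal P_i$. Then $b_i=(\Sigma^{(i)})^{-1}\Sigma\beta$, and
$$\sum_j\rho_i(j)^2\le\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)^2}\,\frac{\beta^T\Sigma^2\beta}{\mathrm{Var}(Y)}\le\kappa^2.$$
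A variable selected by partition $i$ has $|\rho_i(j)|>\nu/2$. Each partition therefore selects at most $4\kappa^2/\nu^2$ variables. ∎

### Proof of Theorem 4

**Step 1: (a) implies (b).** We use the standard passage from colourings to partitions; see Chen et al. (2026, Lemma 8). Take a colouring for $w=2r$, and split each colour into its components under chains with steps of length at most $2r$. The $r$-neighbourhoods of distinct components of one colour are disjoint. Complete them to a partition by adding singletons.

The blocks have bounded diameter, and hence bounded size. Every ball $N_r(j)$ lies in a block of one of the $k$ partitions, so all variables are insured. That (b) implies (c) is immediate.

**Step 2: (c) implies (a).** Given $w$, put $h=\binom k2$, $R=w+2h$ and $r=2R$. Let $q$ be supplied by (c). Graphs with at most $2h$ vertices have bounded diameter, so consider a larger $G\in\mathcal G$.

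Choose $\Omega$ in the given set of positive measure and outside all the null sets of Lemma 2. Take $k$ partitions that insure all its variables. Each ball $N_R(x)$ is a clique for range $r$. Since $x$ is insured, Lemmas 1 and 2 give an index $i$ with
$$|N_R(x)\setminus B_i(x)|\le h.$$
Give $x$ the colour $i$.

Suppose that $x$ and $y$ have colour $i$ and are within distance $w$. The ball $N_{2h}(x)$ has at least $2h+1$ vertices and lies in $N_R(x)\cap N_R(y)$. One of its vertices therefore belongs to both $B_i(x)$ and $B_i(y)$, so these blocks coincide.

Every monochromatic chain with steps of length at most $w$ thus stays in one block. That block has at most $q$ vertices, so the ends of the chain are within distance $wq$. ∎

## References

Berman, A. and Plemmons, R. J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Bonamy, M., Bousquet, N., Esperet, L., Groenland, C., Liu, C.-H., Pirot, F. and Scott, A. (2024). Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces. *J. Eur. Math. Soc.* 26.

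Bühlmann, P., Kalisch, M. and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika* 97, 261–278.

Chen, Y., Tan, Z. and Xu, H. (2026). Euclidean tree covers: sparse cover and Assouad–Nagata dimension. arXiv:2612.50895.

Cho, H. and Fryzlewicz, P. (2012). High dimensional variable selection via tilting. *J. R. Stat. Soc. B* 74, 593–622.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70, 849–911.

Gromov, M. (1993). Asymptotic invariants of infinite groups. In *Geometric Group Theory*, Vol. 2. Cambridge University Press.

He, K., Kang, J., Hong, H. G., Zhu, J., Li, Y., Lin, H., Xu, H. and Li, Y. (2018). Covariance-insured screening. arXiv:1805.06595.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* 15, 2723–2772.

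Kang, J., Hong, H. G. and Li, Y. (2017). Partition-based ultrahigh-dimensional variable screening. *Biometrika* 104, 785–800.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 953–956.

Kuhn, H. W. (1960). Some combinatorial lemmas in topology. *IBM J. Res. Develop.* 4, 518–524.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104, 545–550.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Ostrand, P. A. (1965). Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 619–622.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wang, X., Leng, C. and Dunson, D. (2015). On the consistency theory of high dimensional variable screening. arXiv:1502.06895.
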